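\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}
\newcommand{\optastd}{\textnormal{opt}_{\textnormal{cap,std}}}
\newcommand{\optabs}{\textnormal{opt}_{\textnormal{cap,bs}}}
\newcommand{\optaambr}{\textnormal{opt}_{\textnormal{cap,amb,r}}}
\newcommand{\cart}{\textnormal{CART}}
\newcommand{\relu}{\textnormal{ReLU}}
\newcommand{\Ue}{\textnormal{U}}
\newcommand{\Le}{\textnormal{L}}
\newcommand{\We}{\textnormal{W}}
\newcommand{\br}{\underline{\textnormal{R}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Learning a single neuron with operation caps}
\author{Claude}
\date{Autonomous unpublished manuscript}
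\maketitle

\begin{abstract}
We determine how many arithmetic operations per round are needed to learn a single neuron with finitely many mistakes, in the model of (Geneson, Li \& Tang, 2025). A ReLU neuron with $n$ inputs can be evaluated with $\Theta(n)$ operations, but we show that learning it takes $\Theta(n^2)$. This solves two of their problems. For continuous piecewise monotone activations in general, the answer is $\Theta(n)$, $\Theta(n^2)$, or $\infty$, and we determine which case holds. For hyperplanes and hat-shaped activations with inputs in batches of size $n$, the answer is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication.
\end{abstract}

\section{Introduction}

A limit on computation constrains a model twice, once in training and once in use. Motivated by regulatory thresholds on training runs, Geneson, Li, and Tang \cite{glt} studied online learners which have a fixed allowance of arithmetic operations in each round. For many families of functions, they found that any allowance large enough to evaluate the functions is also large enough to learn them. The reason is that an expensive update can be spread over several rounds, at the price of a few more mistakes.

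In this paper, we show that this principle already fails for one ReLU neuron. The expensive step there is deciding whether the past data determine the answer for the current input, and that step cannot be postponed.

\subsection{The mistake-bound model with operation caps}

In the mistake-bound model \cite{angluin,littlestone}, an adversary hides a function $f$ from a known family $F$. In every round, a deterministic learner receives an input $x$, guesses $f(x)$, and is then told $f(x)$. The best worst-case bound on the number of wrong guesses is $\optstd(F)$. If the learner has at most $a$ binary arithmetic operations per round, then the best bound is $\optastd(F,a)$. The following parameters are from \cite{glt}.

\begin{definition}
We write $\We(f)$ for the number of binary operations needed to evaluate $f$, and $\We(F)=\sup_{f\in F}\We(f)$. The least $a$ with $\optastd(F,a)<\infty$ is $\Le_F$, and the least $a$ with $\optastd(F,a)=\optstd(F)$ is $\Ue_F$. A parameter is $\infty$ when no such number exists.
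\end{definition}

We always have $\We(F)\le\Le_F$ \cite[Theorem 2.5]{glt}, and $\Le_F\le \Ue_F$ when $\optstd(F)$ is finite.

\subsection{Learning a single neuron}

For an activation $\sigma:\R\to\R$, let $F_{n,\sigma}$ consist of the functions $x\mapsto\sigma(w\cdot x+b)$ with $w\in\R^n$ and $b\in\R$. Geneson, Li, and Tang proved that $\Le_{F_{n,\sigma}}=\We(F_{n,\sigma})=\Theta(n)$ if $\sigma$ is invertible and both $\sigma$ and $\sigma^{-1}$ have bounded cost \cite[Theorem 4.2]{glt}. This covers the leaky ReLU, but not $\relu(t)=\max(t,0)$. For $F=F_{n,\relu}$, they obtained $\optstd(F)=n+1$, $\We(F)=\Theta(n)$, and $\Ue_F=O(n^3)$. They asked whether $\Le_F=\We(F)$ for this family \cite[Problem 7.2]{glt}, and whether the equality fails for any family with $\optstd(F)<\infty$ \cite[Problem 7.1]{glt}.

These questions concern exact prediction. For squared loss and bounded parameters, Doron-Arad, Mehalel, and Mossel \cite{dmm} recently gave an efficient learner for one ReLU with constant total loss.

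\subsection{Batches and matrix multiplication}

Learning from batches is modeled in \cite{glt} by the family $\cart_r(F)$ of maps $(x_1,\dots,x_r)\mapsto(f(x_1),\dots,f(x_r))$ with $f\in F$. Our bounds for it involve matrix multiplication, for which we refer to \cite{bcs}.

Let $\omega(\gamma)$ be the exponent of the cost of multiplying an $n\times n$ matrix by an $n\times\lceil n^\gamma\rceil$ matrix, and let $\omega=\omega(1)$. These exponents are the same over $\R$ and $\mathbb C$, and $\omega(\gamma)\ge\max(2,1+\gamma)$. Recent preprints show that $\omega\le 9/4$ \cite{openai} and $\omega(1/2)=2$ \cite{abz,uznanski}.

The \emph{rank} of a linear map $\Phi$ into a space of real matrices is the least $R$ for which $\Phi(z)=\sum_{i=1}^R\lambda_i(z)M_i$, with linear forms $\lambda_i$ and rank-one matrices $M_i$. Its \emph{border rank} is the least $R$ for which $\Phi$ is a limit of maps of rank at most $R$. Let $\br(m,k,r)$ be the border rank of the map $A\mapsto I_r\otimes A$ on $\R^{m\times k}$. This is the real border rank of multiplying an $m\times k$ matrix by a $k\times r$ matrix. We use two standard facts:
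\begin{equation}\label{e:border}
\br(m,k,r)\ge mk,\qquad\text{and}\qquad \br(m,k,r)\ge k^{\omega(\gamma)}\ \text{ if } m\ge k\ge2 \text{ and } r\ge k^\gamma .
\end{equation}
The first holds because a limit of non-injective maps is non-injective. The second is Bini's theorem \cite{bini} in its rectangular form \cite{lr}.

Verifying an equation $AB=C$ between $n\times n$ matrices takes $O(n^2)$ operations with randomness \cite{freivalds}, and also without randomness when the entries are integers and arithmetic has unit cost \cite{kw}. Lower bounds for verification and for linear algebra on computation trees go back to \cite{bkl,bl}. The closest earlier work to our batch result is by Chen \cite{chen}, who used border rank to show that deterministic verification of real matrix products has exponent $\omega$. A learner has two advantages over an arithmetic verifier. Its program can be tailored to one of the matrices in an arbitrary way, and it can use floors, exponentials, and logarithms for free. We need a lower bound that survives both advantages, and we are not aware of an earlier one.

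\subsection{Model of computation}\label{s:model}

As in \cite{glt}, before each round the learner selects a directed acyclic graph (DAG) as a function of the history. The DAG maps the entries of the input to the guess. Its cost is its number of binary nodes, which perform $+,-,\times,\div$. Real constants are free, and so are the unary nodes $\lfloor t\rfloor$, $\lceil t\rceil$, $|t|$, $\sqrt t$, $e^t$, and $\ln t$. Piecewise unary nodes are also free. Each of their pieces is a constant, the identity, a function from this list, or an arithmetic operation between $t$ and a constant. We take the pieces to be at most countably many intervals, and we let undefined operations return $0$.

Call $\varphi:\R\to\R$ \emph{almost analytic} if it is real analytic on a dense open set. Every unary node above has this property. Our upper bounds use only the nodes above, while our lower bounds hold even if all almost analytic functions are free.

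We do not charge for selecting the next DAG. This only strengthens the lower bounds. The upper bounds for ReLU neurons and hyperplanes in the standard scenario remain valid if the learner must pay to compute its new constants.

\subsection{Our results}

Section~\ref{s:basic} contains the basic strategies for the adversary and the learner. In Section~\ref{s:subspace}, we prove our main tool: for a suitable fixed matrix $A$, testing whether $r$ vectors lie in the graph of $A$ costs at least a constant times the border rank of matrix multiplication.

In Section~\ref{s:neuron}, we show for $F=F_{n,\relu}$ that
\[\frac{n^2-1}{72}\le\Le_F\le\Ue_F=O(n^2).\]
This solves Problems 7.1 and 7.2 of \cite{glt}. It also shows that their $O(n^3)$ bound can be lowered to $O(n^2)$ and no further. We then determine how far their theorem on invertible activations extends. Call a value of $\sigma$ \emph{flat} if $\sigma$ takes it on a whole open interval. For nonconstant, continuous, piecewise monotone activations with $\We(\sigma)<\infty$, the answer is as follows.

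\begin{center}
\begin{tabular}{lll}
flat values & $\Le_{F_{n,\sigma}}$ & examples\\ \hline
none & $\We(F_{n,\sigma})=\Theta(n)$ & $|t|$, $t^2$, $t/(1+e^{-t})$\\
one, with bounded preimage & $\Theta(n)$ & soft thresholding\\
one, with unbounded preimage & $\Theta(n^2)$ & ReLU, squared ReLU\\
two or more & $\infty$ for $n\ge2$ & ReLU6, hard tanh
\end{tabular}
\end{center}

In Section~\ref{s:batch}, we consider indicators of hyperplanes and activations such as the hat function $\relu(1-|t|)$. For batches of size $r=\lceil n^\gamma\rceil$, we prove that
\[\Le_{\cart_r(F_{n,\sigma})}=n^{\omega(\gamma)+o(1)}.\]
So for batches of size $n$, learning has the same exponent as evaluation if and only if $\omega=2$. We also show that the comparison between batched and delayed inputs in \cite[Theorem 5.5]{glt} can have an infinite gap. Section~\ref{s:conclusion} lists some open problems.

\section{Basic strategies for the adversary and the learner}\label{s:basic}

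We begin with a lemma which says that a learner must be able to evaluate limits of members of $F$. The argument is familiar from the study of equivalence queries and consistency dimensions; see \cite{angluin,hlm}.

\begin{lem}\label{l:limit}
Let $g$ be defined on a subset $X_0$ of the domain of $F$. Suppose that on each finite subset of $X_0$, the function $g$ agrees with some member of $F$. If $\optastd(F,a)<\infty$, then some DAG of cost at most $a$ agrees with $g$ on all of $X_0$.
\end{lem}

\begin{proof}
Suppose not. In every round, the adversary picks $x\in X_0$ where the current DAG differs from $g$, and reveals $g(x)$. For any $M$, the first $M$ rounds are consistent with a member of $F$ and contain $M$ mistakes.
\end{proof}

All of our learners share the same bookkeeping, a version of the splitting into copies used in \cite{auer,glt}. Write $x'=(x,1)$, so that the hidden function is $\sigma(\theta^*\cdot x')$ for some $\theta^*\in\R^{n+1}$. The learner keeps a finite list of affine subspaces whose union contains $\theta^*$, starting with $\R^{n+1}$ alone. We always let $\Theta$ be the first subspace in the list, $\theta$ a point of $\Theta$, and $Q$ the orthogonal projection onto $\Theta-\theta$. The points of $\Theta$ all have the same inner product with $x'$ exactly when $Qx'=0$.

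A \emph{$q$-split} replaces $\Theta$ by at most $q$ affine subspaces of smaller dimension, keeping $\theta^*$ in the union of the list. One example is to \emph{delete} $\Theta$ when $\theta^*\notin\Theta$. Another is available when $Qx'\ne0$ and the true output $y$ has at most $q$ preimages under $\sigma$. In that case, the learner can \emph{cut} $\Theta$ into the sections $\{\vartheta\in\Theta:\vartheta\cdot x'=t\}$ with $\sigma(t)=y$.

\begin{lem}\label{l:split}
There can be at most $(q+1)^{n+1}$ successive $q$-splits, and at most $n+1$ if $q=1$.
\end{lem}

\begin{proof}
The sum of $(q+1)^{\dim\Theta'}$ over the subspaces $\Theta'$ in the list is a positive integer, and each split decreases it. If $q=1$, then the list has exactly one member, and each split decreases its dimension.
\end{proof}

\begin{lem}\label{l:upper}
Suppose that $\We(\sigma)<\infty$ and that, for some $c$, every value other than $c$ has at most $q$ preimages under $\sigma$. Then $\cart_r(F_{n,\sigma})$ has a learner with a finite mistake bound which, in each round, multiplies an $(n+1)\times(n+1)$ matrix by an $(n+1)\times r$ matrix and does $O(nr)$ other operations. If $q=1$, then it makes at most $n+1$ mistakes.
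\end{lem}

\begin{proof}
The learner computes $Qx'_1,\dots,Qx'_r$ with one matrix product. For each $i$, it guesses $\sigma(\theta\cdot x'_i)$ if $\|Qx'_i\|^2=0$, and it guesses $c$ otherwise. After a mistake, it picks an index $i$ with a wrong guess. If $Qx'_i=0$, then $\theta^*\notin\Theta$, and the learner deletes $\Theta$. Otherwise the true output is not $c$, and the learner cuts $\Theta$. Now apply Lemma~\ref{l:split}.
\end{proof}

When $q=1$, the cut at $\vartheta\cdot x'=t$ amounts to setting $v=Qx'$, adding $(t-\theta\cdot x')v/\|v\|^2$ to $\theta$, and subtracting $vv^\top/\|v\|^2$ from $Q$. This takes $O(n^2)$ operations, which can be done at the start of the next round. It justifies the last claim of Section~\ref{s:model}.

\section{The cost of deciding a subspace}\label{s:subspace}

In this section, the unary nodes of a DAG may be arbitrary almost analytic functions.

\begin{definition}
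A DAG with inputs in $\R^N$ \emph{decides} a linear subspace $T$ if its vector of outputs is constant on $T$ and does not take that value anywhere outside $T$. For $A\in\R^{m\times k}$, let $V_A=\{(y,Ay):y\in\R^k\}\subseteq\R^{k+m}$.
\end{definition}

\begin{thm}\label{t:subspace}
For all positive integers $m,k,r$, there exists $A\in\R^{m\times k}$ such that every DAG which decides the $r$-fold product $V_A^r$ has cost at least $\br(m,k,r)/9$.
\end{thm}

The classical approach to generic coefficients is to count the constants in a program \cite[Chapter 5]{bcs}. It does not apply here, because a free chain of unary nodes can contain any number of constants. Instead, we show that only two derivatives of each chain matter. First we describe $T$ locally as the zero set of an analytic function. Then we recover $T$ from the Hessians of that function, however high its order of vanishing may be. Finally, we differentiate with respect to $A$.

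\subsection{An analytic description}

A \emph{wiring} $\tau$ assigns to each $j\in\{N+1,\dots,N+a\}$ two indices $\alpha(j),\beta(j)\in\{1,\dots,j-1\}$. For fixed $N$ and $a$, there are finitely many wirings.

\begin{lem}\label{l:local}
Suppose that a DAG of cost $a$ decides $T\subseteq\R^N$. Then there are a wiring, an open ball $\Omega$ centered on $T$, analytic functions $u_1,\dots,u_{N+a}$ on $\Omega$, a set $J$ of indices, and constants $c_j$ such that
\begin{enumerate}
\item $u_j=x_j$ for $j\le N$,
\item $u_j=g_j(u_{\alpha(j)},u_{\beta(j)})$ for $j>N$, where $g_j$ is analytic on an open set containing the range of its arguments, and
\item $\Omega\cap T=\{x\in\Omega:u_j(x)=c_j\text{ for all }j\in J\}$.
\end{enumerate}
\end{lem}

\begin{proof}
A composition $\varphi\circ\psi$ of almost analytic functions is almost analytic. Indeed, on an open interval where $\psi$ is analytic, either $\psi$ is constant or the preimage of every dense open set is dense and open. Negation and reciprocals are almost analytic, so we may assume that each binary node is a sum or a product. Let $v_1,\dots,v_N$ be the inputs, and let $v_{N+1},\dots,v_{N+a}$ be the values of the binary nodes in topological order. After merging unary chains, each $v_j$ with $j>N$ is the sum or product of $\varphi_j(v_{\alpha(j)})$ and $\psi_j(v_{\beta(j)})$, where $\varphi_j$ and $\psi_j$ are almost analytic. Each output is a function of a single $v_i$. Here we view constants as functions of $v_1$.

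We define the $u_j$ in order, starting with $u_j=x_j$ for $j\le N$ on the unit ball. To \emph{shrink} $\Omega$ means to replace it by an open ball that is contained in $\Omega$ and centered on $T$. We put $j$ in $J$ if $u_j$ is constant on $\Omega\cap T$, and we call the constant $c_j$. By the identity theorem, shrinking does not affect this condition. Let
\[\Gamma_j=\{x\in\Omega:u_i(x)=c_i\text{ for all }i\in J\text{ with }i\le j\}\supseteq\Omega\cap T.\]
We maintain that $v_i=u_i$ on $\Gamma_j$ for all $i\le j$. This is clear for $j=N$.

Consider $j>N$, and let $i=\alpha(j)$. If $i\in J$, replace $\varphi_j$ by the constant $\varphi_j(c_i)$. This leaves $\varphi_j(v_i)$ unchanged on $\Gamma_{j-1}$. If $i\notin J$, then $u_i(\Omega\cap T)$ is an interval of positive length, so it meets the open set on which $\varphi_j$ is analytic. Shrink $\Omega$ so that $u_i(\Omega)$ lies in that set. Treat $\psi_j$ in the same way. Let $u_j$ be the corresponding sum or product of $\varphi_j(u_{\alpha(j)})$ and $\psi_j(u_{\beta(j)})$. It has the required form, and it equals $v_j$ on $\Gamma_{j-1}\supseteq\Gamma_j$.

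Finally, consider each output $\kappa(v_i)$ in turn. If $i\in J$, then this output is constant on $\Gamma_{N+a}$. If $i\notin J$, then $\kappa$ is constant on the interval $u_i(\Omega\cap T)$, and we shrink $\Omega$ so that $u_i(\Omega)$ lies in this interval. After these steps, every output has the same value throughout $\Gamma_{N+a}$ as it has on $T$. Since the DAG decides $T$, we conclude that $\Gamma_{N+a}=\Omega\cap T$.
\end{proof}

\subsection{Recovering a subspace from Hessians}

We need to exchange a limit with a derivative, and for this we use o-minimality. Below, \emph{definable} means definable with real parameters in the structure $\R_{\mathrm{an}}$. This structure contains all semialgebraic sets, as well as the restriction to a closed cube of any function analytic near that cube, and it is o-minimal \cite{vdd86}. We use three consequences from \cite[Chapters 3, 6, and 7]{vdd}.
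\begin{itemize}
\item \emph{Monotonicity.} A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
\item \emph{Definable choice.} A definable family of nonempty sets has a definable selection.
\item \emph{Cell decomposition.} The domain of a definable map has a cylindrical decomposition into finitely many cells, on each of which the map is $C^1$.
\end{itemize}
The next lemma is a routine application of these facts.

\begin{lem}\label{l:deriv}
Let $O\subseteq\R^d$ be an open ball, and let $f:O\times(0,1)\to\R^e$ be definable.
\begin{enumerate}
\item There are an open ball $O'\subseteq O$ and $\eps_0>0$ such that $f$ is $C^1$ on $O'\times(0,\eps_0)$.
\item If $f(\cdot,\eps)$ converges pointwise to a $C^1$ map $f_0$ as $\eps\to0$, then there is a point $z\in O'$ with $D_zf(z,\eps)\to Df_0(z)$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a cell decomposition with $\eps$ as the last coordinate. Over an open cell in $O$, the lowest cell of the domain has the form $0<\eps<h(z)$ with $h$ continuous and positive. Restricting to a small ball gives the first claim.

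For the second claim, let $g=f-f_0$. For indices $i,j$, a sign $s\in\{-1,1\}$, and an integer $t>1/\eps_0$, consider the set
\[\{z\in O': s\,\partial_jg_i(z,\eps)\ge1/t\text{ for all }0<\eps<1/t\}.\]
It is closed in $O'$. If it contained a segment of length $\ell>0$ in the $j^{\text{th}}$ coordinate direction, then the values of $g_i(\cdot,\eps)$ at the endpoints would differ by at least $\ell/t$ for all small $\eps$. Both values tend to $0$, so the set has empty interior. By the Baire category theorem, some $z\in O'$ belongs to none of these sets. By monotonicity, each $\partial_jg_i(z,\eps)$ has a limit, and by the choice of $z$ this limit is $0$.
\end{proof}

The proof of the next lemma uses the proximal map of Moreau \cite{moreau}, applied to a function that need not be convex.

\begin{lem}\label{l:prox}
Let $P$ be the orthogonal projection onto a linear subspace $T\subseteq\R^N$. Suppose that $G\ge0$ is analytic on an open set $\Omega$ and has zero set $\Omega\cap T\neq\emptyset$. Then $P$ is a limit of matrices $(I+\lambda\nabla^2G(x))^{-1}$ with $\lambda>0$ and $x\in\Omega$.
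\end{lem}

\begin{proof}
Choose a closed cube $\Omega_0\subseteq\Omega$ with center $x_0\in T$ and side length $4\rho$. For $\|z-x_0\|<\rho$ and $0<\eps<1$, use definable choice to select a point $p=p(z,\eps)$ that minimizes
\[\tfrac12\|x-z\|^2+G(x)/\eps\]
over $x\in\Omega_0$. The point $Pz$ lies in $\Omega_0$, and $G(Pz)=0$, so
\begin{equation}\label{e:prox}
\tfrac12\|p-z\|^2+G(p)/\eps\le\tfrac12\|Pz-z\|^2<\tfrac12\rho^2.
\end{equation}
As $\eps\to0$, every limit point of $p(z,\eps)$ therefore lies in $T$ and is at least as close to $z$ as $Pz$ is. Hence $p(z,\eps)\to Pz$.

By \eqref{e:prox}, we also have $\|p-x_0\|<2\rho$. So $p$ is an interior minimizer, and
\[p(z,\eps)+\nabla G(p(z,\eps))/\eps=z.\]
Lemma~\ref{l:deriv} gives a point $z$ near which $p$ is $C^1$ for small $\eps$, and at which $D_zp\to P$. Differentiating the last equation there yields $(I+\nabla^2G(p)/\eps)D_zp=I$, which proves the lemma.
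\end{proof}

\subsection{From Hessians to border rank}

Fix a wiring $\tau$. Let $B$ and $C$ be $(N+a)\times(N+a)$ matrices of the following shapes. The matrix $B$ has variables in the positions $(j,\alpha(j))$ and $(j,\beta(j))$. The matrix $C$ has variables on the diagonal and in the positions $(\alpha(j),\beta(j))$ and $(\beta(j),\alpha(j))$. All other entries are $0$, so $B$ is strictly lower triangular. Define
\[H=(I-B)^{-1}\begin{pmatrix}I_N\\0\end{pmatrix}\qquad\text{and}\qquad K_\tau(B,C)=(I+H^\top CH)^{-1}.\]
We regard $K_\tau$ as a rational map on the open set where the last inverse exists.

\begin{lem}\label{l:closure}
If a DAG of cost $a$ decides $T\subseteq\R^N$, then for some wiring $\tau$, the orthogonal projection onto $T$ is in the closure of the image of $K_\tau$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{l:local}, and let $G=\sum_{j\in J}(u_j-c_j)^2$. Fix $x\in\Omega$, and let $h_j$ be the gradient of $u_j$ at $x$, written as a row. For $j>N$, the chain rule expresses $h_j$ as a linear combination of $h_{\alpha(j)}$ and $h_{\beta(j)}$. If we place the coefficients in $B$, then the $h_j$ are the rows of $H$.

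By the chain rule again, $\nabla^2u_j(x)$ is a linear combination of $\nabla^2u_{\alpha(j)}(x)$, $\nabla^2u_{\beta(j)}(x)$, and the matrices $h_i^\top h_{i'}$ with $i,i'\in\{\alpha(j),\beta(j)\}$. The inputs have Hessian $0$. By induction, each $\nabla^2u_j(x)$ equals $H^\top CH$ for some $C$ of the allowed shape. The same is then true of
\[\lambda\nabla^2G(x)=2\lambda\sum_{j\in J}\Big(h_j^\top h_j+(u_j(x)-c_j)\nabla^2u_j(x)\Big).\]
The result follows from Lemma~\ref{l:prox}.
\end{proof}

\begin{lem}\label{l:rank}
At every point of its domain, the derivative of $K_\tau$ is a matrix-valued linear map whose rank, in the sense of the introduction, is at most $N+7a$.
\end{lem}

\begin{proof}
Write $K=K_\tau(B,C)$. For each variable, we have $\partial K=-K\,\partial(H^\top CH)\,K$. For each of the at most $N+3a$ variables in $C$, this matrix has rank at most $1$. For each of the at most $2a$ variables in $B$, the matrix $\partial H=(I-B)^{-1}(\partial B)H$ has rank at most $1$, so $\partial K$ has rank at most $2$. The total is at most $N+7a$.
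\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:subspace}]
Let $N=(m+k)r$. Suppose that for every $A\in\R^{m\times k}$, some DAG of cost at most $a$ decides $V_A^r$. By adding unused nodes, we may assume that the cost is exactly $a$. It suffices to show that $\br(m,k,r)\le9a$.

First we check that $N\le2a$. Apply Lemma~\ref{l:local} to $T=V_A^r$, where $A$ is the all-ones matrix. If $N>2a$, then some $i\le N$ is not among the indices $\alpha(j),\beta(j)$. If $i\in J$, then $T$ lies in the hyperplane $x_i=0$. If $i\notin J$, then none of the equations involves $x_i$, so $T$ contains the $i^{\text{th}}$ coordinate axis. Neither holds for this $T$.

Now let $A$ vary. Let $P_A$ be the orthogonal projection onto $V_A$, which is a rational function of $A$ with no real poles. The projection onto $V_A^r$ is $\Pi(A)=I_r\otimes P_A$. For each wiring $\tau$, the set of $A$ for which $\Pi(A)$ is in the closure of the image of $K_\tau$ is closed. By Lemma~\ref{l:closure}, these finitely many sets cover $\R^{m\times k}$. So one of them contains an open ball $O$, and we fix its wiring $\tau$.

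By definable choice, there is a definable map $\zeta$ from $O\times(0,1)$ to the domain of $K_\tau$ such that
\[\|K_\tau(\zeta(A,\eps))-\Pi(A)\|<\eps.\]
By the first part of Lemma~\ref{l:deriv}, we can shrink $O$ so that $\zeta$ is $C^1$ for small $\eps$. The second part, applied to $K_\tau\circ\zeta$, then gives a matrix $A\in O$ for which
\[DK_\tau(\zeta(A,\eps))\circ D_A\zeta(A,\eps)\longrightarrow D\Pi(A).\]
Each map on the left has rank at most $N+7a\le9a$ by Lemma~\ref{l:rank}. Thus $D\Pi(A)$ has border rank at most $9a$.

It remains to find matrix multiplication inside $D\Pi(A)$. Let
\[Y=\begin{pmatrix}I_k\\A\end{pmatrix}\qquad\text{and}\qquad Z=\begin{pmatrix}-A&I_m\end{pmatrix},\]
so that $P_AY=Y$ and $ZP_A=0$. Let a dot denote the derivative in a direction $\dot A$. Then $\dot P_AY+P_A\dot Y=\dot Y$, and multiplying by $Z$ gives $Z\dot P_AY=Z\dot Y=\dot A$. Therefore
\[(I_r\otimes Z)\cdot D\Pi(A)[\dot A]\cdot(I_r\otimes Y)=I_r\otimes\dot A.\]
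Multiplying on either side by a fixed matrix does not increase border rank, so $\br(m,k,r)\le9a$.
\end{proof}

The theorem also holds for finite programs that branch for free on the signs of computed values and pay only for their most expensive path. In the proof of Lemma~\ref{l:local}, treat each sign test like one of the functions $\varphi_j$. Its outcome is then constant on the current set $\Gamma_j$, so the construction follows a single path.

\section{Learning a single neuron}\label{s:neuron}

\subsection{The ReLU activation}

The idea of the lower bound is to use very large weights orthogonal to $V_A$. The hidden function is then constant on $V_A$, while half of the points outside $V_A$ are pushed into the flat part of the activation.

\begin{thm}\label{t:halfline}
If $\sigma$ is nonconstant, but is constant on some half-line, then
\[\Le_{F_{n,\sigma}}\ge\frac{n^2-1}{72}.\]
\end{thm}

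\begin{proof}
We may assume that $n\ge2$. Replacing $\sigma(t)$ by $\sigma(-t)$ does not change the family, so suppose that $\sigma=c$ on $(-\infty,t_0]$. Fix $b$ with $\sigma(b)\ne c$. Let $k=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$, and take $A$ from Theorem~\ref{t:subspace} with $r=1$. The subspace $V_A$ is the kernel of $Z=(-A\ \ I_m)$. Call $x\in\R^n$ \emph{negative} if $Zx\neq0$ and the first nonzero entry of $Zx$ is negative. Define $g(x)=\sigma(b)$ for $x\in V_A$, and $g(x)=c$ for negative $x$.

Consider finitely many points in the domain of $g$, and let
\[w=\lambda Z^\top(1,\delta,\dots,\delta^{m-1})^\top\]
with $\lambda,\delta>0$. We have $w\cdot x=0$ on $V_A$. If $\delta$ is small enough, then $w\cdot x<0$ at all of the chosen negative points. If $\lambda$ is then large enough, we have $w\cdot x+b\le t_0$ at these points. So $\sigma(w\cdot x+b)$ agrees with $g$ on the chosen points.

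Suppose that $\optastd(F_{n,\sigma},a)<\infty$. By Lemma~\ref{l:limit}, a DAG of cost at most $a$ computes an extension $h$ of $g$. The pair $(h(x),h(-x))$ costs at most $2a$ and equals $(\sigma(b),\sigma(b))$ on $V_A$. If $x\notin V_A$, then $x$ or $-x$ is negative, so one entry of the pair is $c$. Hence the pair decides $V_A$. By Theorem~\ref{t:subspace} and \eqref{e:border}, we get $18a\ge mk\ge(n^2-1)/4$.
\end{proof}

\begin{cor}\label{c:relu}
For $F=F_{n,\relu}$, both $\Le_F$ and $\Ue_F$ are $\Theta(n^2)$. In particular, $\optstd(F)<\infty$ and $\Le_F>\We(F)$ for all sufficiently large $n$.
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{t:halfline}. Lemma~\ref{l:upper} with $c=0$ and $q=r=1$ gives a learner that uses $O(n^2)$ operations per round and makes at most $n+1$ mistakes. This number of mistakes is optimal by \cite[Theorem 4.10]{glt}. Finally, $\We(F)=O(n)$.
\end{proof}

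So for ReLU, increasing the cap by a constant factor takes the mistake bound from $\infty$ to its optimal value. In contrast, a leaky ReLU with any positive slope can be learned with a linear cap \cite[Corollary 4.3]{glt}.

\subsection{Other activation functions}

Call $\sigma$ \emph{regular} if it is continuous and nonconstant, $\We(\sigma)<\infty$, and $\R$ is a union of finitely many intervals on each of which $\sigma$ is constant or strictly monotone. If there are $q$ intervals, then every value that is not flat has at most $q$ preimages.

\begin{thm}\label{t:class}
Fix a regular activation $\sigma$, and let $F=F_{n,\sigma}$ with $n\ge2$.
\begin{enumerate}
\item If $\sigma$ has no flat value, then $\Le_F=\We(F)=\Theta(n)$.
\item If $\sigma$ has exactly one flat value, and its preimage is bounded, then $\Le_F=\Theta(n)$.
\item If $\sigma$ has exactly one flat value, and its preimage is unbounded, then $\Le_F=\Theta(n^2)$.
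\item If $\sigma$ has at least two flat values, then $\optstd(F)=\Le_F=\infty$.
\end{enumerate}
\end{thm}

In the second case, an approximate test for membership in a subspace turns out to be enough. Such a test is cheap, because the floor function can read a table from the digits of a real constant. The same digit extraction appears in \cite[Theorem 2.6]{glt}.

\begin{lem}\label{l:table}
For every $\Lambda\subseteq\mathbb Z^d$, there is a DAG of cost $O(d)$ that computes the indicator of $\Lambda$ on $\mathbb Z^d$. The implied constant is absolute.
\end{lem}

\begin{proof}
The map $t\mapsto|4t+1|$ sends $\mathbb Z$ injectively to the positive integers, and $(s,t)\mapsto(s+t)^2+s$ is injective on pairs of positive integers. Combining them, we compute an injection $z\mapsto j(z)$ from $\mathbb Z^d$ to the positive integers with $O(d)$ operations. Let $\xi=\sum_{z\in\Lambda}4^{-j(z)}$. For $j=j(z)$, the indicator equals $\lfloor4^j\xi\rfloor-4\lfloor4^{j-1}\xi\rfloor$, where $4^j=e^{j\ln4}$.
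\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:class}]
Clearly $\We(F)=O(n)$. The function $\sigma(x_1+\dots+x_n)$ depends on all $n$ variables, so $\Le_F\ge\We(F)\ge n-1$ by \cite[Theorem 2.5 and Lemma 3.3]{glt}. We use the list of subspaces from Section~\ref{s:basic}.

\emph{Case 1.} The learner guesses $\sigma(\theta\cdot x')$, using a DAG of cost at most $\We(F)$. After a mistake, it deletes $\Theta$ if $Qx'=0$ and cuts $\Theta$ otherwise. Lemma~\ref{l:split} bounds the number of mistakes.

\emph{Case 2.} Let $c$ be the flat value. Its preimage $S$ is a finite union of points and compact intervals. Let $E$ be the span of the vectors $x'$ on which the learner has made mistakes so far, and let $P_E$ be the orthogonal projection onto $E$. Every value of $\sigma$ has bounded preimage, so the outputs for those vectors give the learner a number $R$ with $\|P_E\theta^*\|\le R$. Let $R'=R+\|\theta\|+1$, and let $P$ be the orthogonal projection onto $P_E(\Theta-\theta)$. For $x'\in E$, we have $Px'=0$ if and only if $Qx'=0$. Moreover, if $x'\in E$ and $\theta^*\in\Theta$, then
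\begin{equation}\label{e:near}
|(\theta^*-\theta)\cdot x'|=|P_E(\theta^*-\theta)\cdot Px'|\le R'\|Px'\|.
\end{equation}

Given $x$, the learner computes $t=\theta\cdot x'$ and the distance $\delta$ from $t$ to $S$, which is a piecewise unary function of $t$. If $\delta=0$, it guesses $\sigma(t)=c$. Otherwise it rounds each entry of $2R'\sqrt{n+1}\,x'/\delta$ down, obtaining $z\in\mathbb Z^{n+1}$. It guesses $\sigma(t)$ if $\|Pz\|<\sqrt{n+1}$, and it guesses $c$ if not. By Lemma~\ref{l:table}, all of this costs $O(n)$. Rounding moves a vector by less than $\sqrt{n+1}$, which has two consequences:
\begin{itemize}
\item[(i)] if $Px'=0$, then the guess is $\sigma(t)$;
\item[(ii)] if the guess is not $c$, then $R'\|Px'\|<\delta$.
\end{itemize}

There are at most $n+1$ mistakes with $x'\notin E$, since each of them enlarges $E$. After such a mistake, the learner leaves the list unchanged. Now consider a mistake with $x'\in E$ and true output $y$. If $y=c$, then $|(\theta^*-\theta)\cdot x'|\ge\delta$, so (ii) and \eqref{e:near} show that $\theta^*\notin\Theta$. If $y\neq c$ and $Px'=0$, then (i) shows that $\theta^*\notin\Theta$. In both situations the learner deletes $\Theta$. In the remaining situation, $y\ne c$ and $Qx'\ne0$, and the learner cuts $\Theta$. Thus it makes at most $n+1+(q+1)^{n+1}$ mistakes.

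\emph{Case 3.} The preimage of the flat value is a finite union of points and intervals, so it contains a half-line. Apply Theorem~\ref{t:halfline} and Lemma~\ref{l:upper}.

\emph{Case 4.} Let $I_1$ and $I_2$ be bounded open intervals on which $\sigma$ has different constant values. The adversary uses the functions $\sigma(x_1+sx_2)$ and maintains an open interval $I$ of consistent values of $s$. In each round, it chooses $x_1$ and $x_2$ so that $x_1+x_2I$ contains $I_1\cup I_2$. It then announces one of the two values that differs from the guess. An open subinterval of $I$ remains consistent, so this can go on for any number of rounds.
\end{proof}

\section{Learning in batches}\label{s:batch}

Call $\sigma$ a \emph{bump} if it is not identically zero, it vanishes outside a bounded interval, $\We(\sigma)<\infty$, and its nonzero values have boundedly many preimages. One example is the hat function $\relu(1-|t|)$. Another is the indicator of $\{0\}$, for which we write $\mathcal H_n=F_{n,\sigma}$. The family $\mathcal H_n$ consists of the indicators of affine hyperplanes in $\R^n$, together with the constants $0$ and $1$.

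For a bump, evaluating a batch of $r$ inputs takes $O(nr)$ operations. The next theorem shows that learning has the exponent of a matrix product, even though the hidden function has only one weight vector.

\begin{thm}\label{t:batch}
Let $\sigma$ be a bump. For all $n\ge2$ and $r\ge1$, we have
\[\Le_{\cart_r(F_{n,\sigma})}\ge\tfrac19\,\br(\lceil n/2\rceil,\lfloor n/2\rfloor,r).\]
If $r=\lceil n^\gamma\rceil$ for a fixed $\gamma\ge0$, then $\Le_{\cart_r(F_{n,\sigma})}=n^{\omega(\gamma)+o(1)}$.
\end{thm}

\begin{proof}
Let $k=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$, and take $A$ from Theorem~\ref{t:subspace}. Fix $b$ with $\sigma(b)\ne0$. Let $g$ equal $\sigma(b)$ on $V_A$ and $0$ on the rest of $\R^n$. Given finitely many points outside $V_A$, choose $w\in V_A^\perp$ that is orthogonal to none of them. For large $\lambda$, the function $\sigma(\lambda w\cdot x+b)$ agrees with $g$ at these points and on $V_A$.

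So Lemma~\ref{l:limit} applies to the family $\cart_r(F_{n,\sigma})$ and the map $(x_1,\dots,x_r)\mapsto(g(x_1),\dots,g(x_r))$. A DAG that computes this map decides $V_A^r$, which proves the first claim. For $r=\lceil n^\gamma\rceil$, the first claim and \eqref{e:border} give a lower bound of $\Omega(n^{\omega(\gamma)})$. Lemma~\ref{l:upper} with $c=0$ gives the upper bound $n^{\omega(\gamma)+o(1)}$.
\end{proof}

\begin{cor}
For $F=\cart_n(\mathcal H_n)$, we have $\We(F)=O(n^2)$ and $\optstd(F)=n+1$, while both $\Le_F$ and $\Ue_F$ are $n^{\omega+o(1)}$.
\end{cor}

\begin{proof}
Lemma~\ref{l:upper} applies with $q=1$, so its learner makes at most $n+1$ mistakes. This is optimal, since $\mathcal H_n$ realizes every labeling of $n+1$ affinely independent points. The lower bound is Theorem~\ref{t:batch}.
\end{proof}

For ReLU, we obtain the exponent when the batches are small.

\begin{cor}\label{c:relubatch}
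If $r=\lceil n^\gamma\rceil$ and $F=\cart_r(F_{n,\relu})$, then
\[\frac{n^2-1}{72}\le\Le_F\le n^{\omega(\gamma)+o(1)}.\]
In particular, $\Le_F=n^{2+o(1)}$ for $0\le\gamma\le1/2$.
\end{cor}

\begin{proof}
A learner for batches becomes a learner for single inputs when each input is repeated $r$ times, so Theorem~\ref{t:halfline} gives the lower bound. The upper bound is Lemma~\ref{l:upper}, and the last claim follows from $\omega(1/2)=2$ \cite{abz,uznanski}.
\end{proof}

Finally, we compare batches with delays. In both of the following scenarios, a round has $r$ inputs, the cap applies to the whole round, and the learner is told only whether all $r$ guesses were correct. If the inputs arrive together, then the optimal mistake bound is $\optabs(\cart_r(F),a)$. If each input must be answered before the next one arrives, then it is $\optaambr(F,a)$. The first quantity is at most the second, as in \cite[Theorem 5.5]{glt}. We show that there is no bound in the other direction, even if the delayed learner gets a polynomially larger cap.

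\begin{thm}
Let $r=n\ge2$. There is a cap $a=n^{\omega+o(1)}$ with $\optabs(\cart_r(\mathcal H_n),a)<\infty$. However, $\optaambr(\mathcal H_n,a)=\infty$ for every $a<(n^3-n)/36$.
\end{thm}

\begin{proof}
For the first claim, the learner guesses as in Lemma~\ref{l:upper}. If it makes a mistake and $\theta^*\in\Theta$, then $\theta^*\cdot x'_i=0$ for some $i$ with $Qx'_i\ne0$. So it replaces $\Theta$ by the at most $r$ sections of this form. This is an $r$-split, and Lemma~\ref{l:split} applies.

For the second claim, take $A$ from Theorem~\ref{t:subspace} for a single copy of $V_A$, with $k=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$. Let $g$ be the indicator of $V_A$. As in the proof of Theorem~\ref{t:batch}, it agrees with a member of $\mathcal H_n$ on every finite set. Suppose that a learner has a finite mistake bound. By the argument of Lemma~\ref{l:limit}, it reaches a round in which it answers every sequence of $r$ inputs according to $g$.

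Fix the first $i-1$ inputs of that round, and regard all values computed from them as constants. The operations between the arrival of input $i$ and guess $i$ then form a DAG that decides $V_A$. So there are at least $mk/9\ge(n^2-1)/36$ of them. Summing over $i$ gives $a\ge(n^3-n)/36$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

We found the order of $\Le_{F_{n,\sigma}}$ for every regular activation, and we found the exponent of the cap for learning bumps in batches. For ReLU with large batches, the bounds in Corollary~\ref{c:relubatch} are not known to match. Our adversary can assign the output $0$ only to inputs on one side of a hyperplane through $V_A$. If each input in a batch is either in $V_A$ or strictly on that side, then all of them lie in $V_A$ exactly when their sum does. So the learner need not decide $V_A^r$, and a further idea seems to be required.

\begin{problem}
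Is $\Le_{\cart_n(F_{n,\relu})}=n^{\omega+o(1)}$?
\end{problem}

We did not optimize the constant in Theorem~\ref{t:halfline}.

\begin{problem}
Does $\Le_{F_{n,\relu}}/n^2$ converge, and if so, what is the limit? Is $\Le_{F_{n,\relu}}=\Ue_{F_{n,\relu}}$?
\end{problem}

Our lower bounds use the fact that the learner is deterministic and the inputs are arbitrary real vectors. As in the test of Freivalds \cite{freivalds}, a learner with a secret random vector $v$ in the image of $Q$ could check $v\cdot x'=0$ in place of $Qx'=0$. For a countable set of inputs, one fixed generic $v$ would do the same job.

When values of $\sigma$ have several preimages, our learners have finite but exponential mistake bounds. It would be interesting to know how much more computation is needed for the optimal bound.

\begin{problem}
Determine the order of $\Ue_{F_{n,\sigma}}$ for $\sigma(t)=|t|$.
\end{problem}

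\end{document}
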